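# An Inapproximability Bound of e/(e−1) for a Task Allocation, Sequencing and Scheduling Problem with One Human Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article proves a lower bound on the approximation ratios attainable for the task allocation, sequencing and scheduling problem of Hari, Nayak and Rathinam. When the number of robots is part of the input, no polynomial-time algorithm has a ratio below $e/(e-1)\approx1.582$ unless P = NP. The bound holds with one human operator, on instances whose routing part is trivial. It also holds when the routes are prescribed, and hence for scheduling chains of jobs with minimum delays on a single machine.

## I. Introduction

This article studies missions in which $k$ robots leave a depot, visit a set of targets and return. The task at each target occupies a robot and one of $m$ human operators, so a robot may have to wait. The aim is to bring the last robot home as early as possible. Hari, Nayak and Rathinam [1] named this the Task Allocation, Sequencing and Scheduling Problem (TASSP). They route the robots by tour splitting [2] and then assign the operators greedily. Their ratio is $\frac72-\frac5{2k}$ for $m=1$, against $\frac52-\frac1k$ when every robot has its own operator.

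The TASSP contains the min-max Traveling Salesman Problem and inherits its hardness. The inapproximability bounds that we know for single-depot min-max routing do not exceed $4/3$; see [3] for trees and tours and [4] for paths with service times. These bounds do not involve the operators. They leave open whether the cost of sharing an operator could be removed by a better scheduler.

With fixed routes and one operator, the TASSP is the problem of scheduling chains of jobs with minimum delays on one machine. Its exact complexity is studied in [5] and its parameterized complexity in [7]. List scheduling has ratio at most 2 ([6], and Lemma 1 of [1]). We know of no published constant-factor inapproximability bound for it.

In our instances, all robots carry nearly the same long string of symbols. A symbol stands for a pattern of travel legs and tasks on many time scales. Robots that work through a symbol in step take turns with the operator and hardly wait. A robot that is out of step is held up by tasks longer than its own legs, which costs a factor $e/(e-1)$. The strings differ by short repetitions, and it is NP-hard to decide whether these can be lined up.

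Several ingredients come from earlier work. Jobs of widely separated frequencies appear in shop scheduling lower bounds [8], [9]. The closest construction is that of Das and Sun [10], who encode the letters of a supersequence problem by chains of different scales. Their model has general precedence constraints and a divisible resource, and no routing. Amplification by string substitution follows Jiang and Li [11]. We also use greedy deletion codes [12], shifts with distinct differences as in [7], and a standard energy argument, which is applied to words in [13].

The main contribution of this article is that, unless P = NP, the TASSP with $m=1$ and $k$ part of the input has no approximation ratio below $e/(e-1)$. The same holds for its scheduling step alone. We do not prove a matching upper bound.

## II. Problem Statement

An instance has a depot $d$, a set of targets, metric travel times $c(i,j)$ and processing times $p_i$. There are $k$ robots and, throughout this article, one operator. In a feasible solution,

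- each task is processed without interruption, with a robot present at its target,
- no two tasks overlap in time, and
- all robots start and finish at $d$.

As in the integer program of [1], a robot may wait while the operator is free. The cost of a solution is the time at which the last robot returns. Our travel times are distances in a graph, so we regard each robot as moving along shortest paths at unit speed.

## III. Hard Instances for the TASSP

The reduction starts from the following problem. Its hardness is proved in the appendix.

**Lemma 1.** *Fix $\delta\in(0,1/2)$. The input consists of sets $A_{i,j}\subseteq\mathbb Z_n$ of size at most $\delta n$, for $i\in I$ and $j\in\mathbb Z_R$. Here $n$ is a power of two and $n,|I|\ge1/\delta$. It is NP-hard to distinguish the following cases.*

- *YES: there are shifts $s_i\in\{0,\dots,R-1\}$ with $|\bigcup_{i\in I}A_{i,t-s_i}|\le\delta n$ for every $t$.*
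- *NO: $|\bigcup_{i\in I'}A_{i,j_i}|\ge(1-\delta)n$ for every $I'\subseteq I$ with $|I'|\ge\delta|I|$ and every choice of the $j_i$.*

Fix $\varepsilon\in(0,1/2)$ and let $x=1/(e-1)$, so that $1+x=e/(e-1)$. The following constants depend only on $\varepsilon$. Take an integer $L$ large enough for Lemma 5, and $\eta\le\varepsilon/1000$ with $1/\eta$ an integer. Set

$$\kappa=\frac1{L+1},\quad Z=\frac9{\kappa^2\eta},\quad q=\frac{L^2}{\kappa^2\eta^2},\quad q'=\frac{8qZ}{\eta^2},\quad \lambda=\frac{\eta^2}{2q'},\quad Q=8^{1/\lambda},\quad K=4(q'+1).$$

Choose $H$ with $0.995^HK\le\eta/4$. Finally, take $\delta$ sufficiently small in terms of all these constants. The instance is built in four steps.

**Step 1: Strings.** For $A\subseteq\mathbb Z_n$, form $X(A)$ by writing $0,1,\dots,n-1$ and inserting the repetition $j-511,\dots,j$ (mod $n$) after each $j\in A$. The start of a repetition is a *mark*. Let $G=R\lceil1/\delta\rceil$ and $\beta=Gn$, and define

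$$B_i=X(A_{i,0})\,X(A_{i,1})\cdots X(A_{i,G-1}).$$

Its $G$ factors are called *periods*.

For strings $S$ and $B=B(1)B(2)\cdots$, let $S[B]$ be obtained by replacing each symbol $\sigma$ of $S$ with $(\sigma,B(1))(\sigma,B(2))\cdots$. Starting from a one-symbol string, substitute $B_{i_1},\dots,B_{i_H}$ in turn. The $k=|I|^H$ choices of indices give strings $S_1,\dots,S_k$ over an alphabet $\Sigma$ of size $n^H$. With $\nu=\beta^H$, we have $\nu\le|S_r|\le(1+\eta)\nu$. Adjacent symbols differ in all these strings.

**Step 2: Codewords.** Let $\ell$ be the least even integer that is at least $\max\{\log_2|\Sigma|,\eta^{-2}\}$. Give each $\sigma\in\Sigma$ a codeword in $\{1,\dots,Q\}^\ell$, so that no two codewords have a common subsequence longer than $\lambda\ell$. Greedy selection does this in polynomial time, since a chosen word excludes at most $4^\ell Q^{(1-\lambda)\ell}=Q^\ell/2^\ell$ words. The letters $1,\dots,Q$ are called *types*.

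**Step 3: Chunks.** Let $Y=kZ^{2Q+1}$. For a type $\gamma$ and a level $u\in\{0,\dots,L\}$, let

$$g_{u,\gamma}=\kappa Z^{-2\gamma}Y^{u-L}.$$

A level-$u$ *gap* of type $\gamma$ is a segment of this length. A level-0 *pattern* is one level-0 gap. For $u\ge1$, a level-$u$ pattern consists of $Y$ level-$(u-1)$ patterns followed by one level-$u$ gap, so its length is $(u+1)g_{u,\gamma}$.

A *chunk* of type $\gamma$ consists of $Z^{2\gamma}$ level-$L$ patterns. It has length 1, and its gaps of each level have total length $\kappa$.

**Step 4: Targets.** The graph consists of $k$ cycles, called *petals*, which share only the depot. Petal $r$ has an empty segment of length 1 at each end. Between them it spells $S_r$, with each symbol replaced by its codeword and each type by a chunk.

Every gap of petal $r$ contains one target. If the gap has length $g$, the target lies at distance $(r-\frac12)g/k$ from the start of the gap and has processing time $g/k$. Its level is the level of the gap.

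Let $N=\ell\nu$. Petal $r$ has $N_r\in[N,(1+\eta)N]$ chunks. The *canonical route* of robot $r$ goes once around petal $r$. The instance has polynomial size, and its data become polynomially bounded integers after scaling.

The main result is the following.

**Theorem 1.** *In every instance constructed above, any solution has a route with travel time at least $N$, and each canonical route has travel plus processing time at most $(1+\varepsilon)N$. Moreover:*

- *in the YES case, the canonical routes can be scheduled at cost at most $(1+\varepsilon)N$;*
- *in the NO case, every feasible solution costs more than $\left(\frac e{e-1}-\varepsilon\right)N$.*

**Corollary 1.** *Let $\alpha<e/(e-1)$, and let the number of robots or chains be part of the input. Unless P = NP, none of the following exists:*

1. *an $\alpha$-approximation algorithm for the TASSP with one operator;*
2. *an $\alpha$-approximation algorithm for scheduling prescribed routes with one operator, or for minimizing the makespan of nonpreemptive chains with minimum delays on one machine;*
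3. *a polynomial-time computable lower bound for the TASSP that is always within a factor $\alpha$ of the optimum.*

Each of these would separate the two cases for small $\varepsilon$. For the chain problem, take the canonical routes and drop their first and last legs. This changes the optimal cost by at most 4.

## IV. Proof of Theorem 1

Each petal has a target at distance at least $N/2$ from the depot. Canonical route $r$ has travel plus processing time $(1+1/k)N_r+2$. These facts prove the first sentence of the theorem. The next lemma settles the YES case.

**Lemma 2.** *In the YES case, the canonical routes can be scheduled at cost at most $(1+3\eta)N$.*

*Proof.* Let $W_t=\bigcup_iA_{i,t-s_i}$ and $W=X(W_0)\cdots X(W_{G+R-1})$. Period $j$ of $B_i$ is a subsequence of $X(W_{j+s_i})$, so $W$ is a supersequence of every $B_i$. Also $|W|\le(1+\delta)(1+512\delta)\beta$. Substituting $W$ a total of $H$ times gives a common supersequence of $S_1,\dots,S_k$ of length at most $(1+\eta)\nu$.

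Expand this supersequence into chunks, and give each gap of length $g$ a time slot of length $(1+1/k)g$. A robot moves through the slots that correspond to its own string and waits during the others. Within a slot, robot $r$ uses the operator from time $(r-\frac12)g/k$ to time $(r+\frac12)g/k$, so tasks do not overlap. The cost is at most $(1+1/k)(1+\eta)N+2$. ∎

Assume the NO case from here on. We first show that the strings cannot be kept in step in an abstract model. We then show that a cheap solution would keep them in step.

A *plan* is a finite sequence of rounds. Round $t$ has a *free advance* $b_t\ge0$ and a *push* $a_t(\sigma)\ge0$ for each symbol $\sigma$. Let $a$ be the sum of all pushes and $b$ the sum of all free advances. The *size* of the plan is $a+b$, and the size of a round is defined likewise.

Lay a string $S$ on $[0,|S|]$, with one unit interval per symbol. A *run* is a sequence of positions, over some consecutive rounds, with

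$$0\le y_t-y_{t-1}\le\min\Big\{1,\ b_t+\sum_\sigma a_t(\sigma)\Big\}.$$

The sum is over the distinct symbols whose intervals meet $(y_{t-1},y_t)$. The *gain* of a run is its total advance minus the free advances of its rounds. Let $\mathrm{Gain}(S)\in[0,a]$ be the largest gain of a run in $S$. Put $C=10^6$.

**Lemma 3.** *For a plan over $\mathbb Z_n$ of size at most $n/4$, the average over $i\in I$ of $(\mathrm{Gain}(B_i)-C\delta n)^+$ is at most $0.995a$.*

*Proof.* We may assume $a\ge C\delta n\ge C$. Call $i$ a *winner* if $B_i$ has a run with gain above $0.99a$, and fix one such run for each winner. It suffices to show that there are fewer than $\delta|I|$ winners. We may assume there is at least one.

Define the *phase* of a position $y$ as $y$ minus 512 times the number of marks at or before $y$. The symbol at $y$ is the integer part of the phase, modulo $n$. Let $z_t$ be the phase of $y_t$ minus $\sum_{s\le t}b_s$.

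Place the push $a_t(\sigma)$ at the point $\sigma-\sum_{s<t}b_s$ of the circle $\mathbb R/n\mathbb Z$. In round $t$, the value $z$ rises by at most 1. It also rises by at most the pushes of that round placed within distance less than 1 of $z_{t-1}$. In a round that passes a mark, it falls by at least 511.

Divide the circle into *cells* of length 256. The *load* of a cell is the total push placed in it. A *crossing* of the cell $[\alpha,\alpha+256)$ is a maximal sequence of consecutive rounds that begin with $z\in[\alpha+1,\alpha+255)$, where $z$ enters this band from below and leaves it at the top. A crossing uses at least 253 of the cell's load.

Call a cell *light* if its load is below 506. A run crosses a light cell at most once, and any two crossings of it share a round. Since crossings are intervals of rounds, all crossings of a light cell share a round.

A winner's run meets at most two periods, so it passes at most $2\delta n$ marks. Its value $z$ therefore rises overall by at least $0.98a$. With $\mu=a/256$, it crosses at least $0.97\mu$ consecutive cells lying between its initial and final values. At most $a/253\le1.012\mu$ cells are crossed at all, and these do not fill the circle.

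After adding multiples of $n$ to the phases, we conclude that all winners cross a common interval of at least $0.92\mu$ cells. At most $(1.012-0.92)\mu=0.092\mu$ of these cells are not light. Hence the interval contains at least $0.09\mu$ disjoint groups of five consecutive light cells.

Consider two adjacent light cells of this interval, starting at $\alpha$ and $\alpha+256$, with shared rounds $t<t'$. No winner passes a mark in rounds $t,\dots,t'-1$. Indeed, these rounds begin with $z<\alpha+511$, because the second cell is crossed only once. A mark would send $z$ below $\alpha$ and force another crossing of the first cell.

Now take a group of five starting at $\alpha$. Let $V$ be the total free advance before the shared round of its first cell. Every winner passes all phases in $[\alpha+256+V,\ \alpha+1024+V]$ without meeting a mark. A repetition has length 512, so the last 256 of these phases are not inside a repetition. This gives at least 250 symbols that every winner passes and that are not followed by a mark in its current period.

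Different groups give different phases, so we obtain at least $0.08a$ such symbols. Their phases lie in an interval of length at most $n/4$. At least $0.04a>\delta n$ of them therefore lie between the same two multiples of $n$. For each winner $i$, these belong to a single period $j_i$ and lie outside $A_{i,j_i}$. By the NO property, there are fewer than $\delta|I|$ winners. ∎

The next lemma applies this saving at each of the $H$ substitutions.

**Lemma 4.** *Suppose a plan over $\Sigma$ has size at most $K\nu$ and all its rounds have size at most $K$. Then $\frac1k\sum_r\mathrm{Gain}(S_r)\le\eta\nu$.*

*Proof.* Consider strings $S[B_i]$ obtained after $j$ substitutions. Let $\mathcal P$ be a plan for them, of size at most $2K\beta^j$ and with rounds of size at most $n/8$. Group its rounds into consecutive *windows* of size at most $n/4$, all but the last of size at least $n/8$.

For a window $w$ and a symbol $\sigma$, keep the free advances of $w$ and the pushes on the symbols $(\sigma,\cdot)$. This gives a plan over $\mathbb Z_n$. Denote its gain function by $\mathrm{Gain}_{w,\sigma}$, and let $b_w$ be the total free advance of $w$. Define a plan $\mathcal P_i$ with one round per window by

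$$b'_w=\frac{b_w+3C\delta n}{|B_i|},\qquad a'_w(\sigma)=\frac{(\mathrm{Gain}_{w,\sigma}(B_i)-C\delta n)^+}{|B_i|}.$$

Its rounds have size at most 1, and it does not depend on $S$.

Take a run in $S[B_i]$ and discard its incomplete first and last windows. This loses at most $n/2$ of its gain. In each remaining window, the run meets at most two copies of $B_i$, and these belong to different symbols. Apart from one round in which it changes copies, it is a run of the corresponding plans over $\mathbb Z_n$. Its positions at the window boundaries, divided by $|B_i|$, therefore form a run of $\mathcal P_i$ in $S$.

There are at most $16K\beta^j/n+1$ windows, and $n\le\delta\beta^j$. So the loss $n/2$ and the added terms $3C\delta n$ total at most $\theta\beta^j$, where $\theta=(48CK+1)\delta$. Hence

$$\frac{\mathrm{Gain}_{\mathcal P}(S[B_i])}{|S[B_i]|}\le\frac{\mathrm{Gain}_{\mathcal P_i}(S)}{|S|}+\theta .$$

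Measure the totals of $\mathcal P$ in units of $\beta^j$ and those of $\mathcal P_i$ in units of $\beta^{j-1}$. In these units, the total free advance grows by at most $\theta$. The total push never grows, and by Lemma 3 its average over $i$ shrinks by a factor $0.995$.

Since $H\theta\le\eta/4$, we can repeat this step $H$ times. For the remaining one-symbol string, the gain is at most the total push. Thus the average of $\mathrm{Gain}(S_r)/|S_r|$ is at most $0.995^HK+H\theta\le\eta/2$. Finally, $|S_r|\le2\nu$. ∎

We now return to the TASSP. Suppose that some feasible solution finishes by time $\Theta=(1+x-\varepsilon)N$. Let $f_u(t)=0$ if the operator is processing a task of level greater than $u$ at time $t$, and let $f_u(t)=1$ otherwise. Define

$$w_u=\frac1{x+u\kappa},\qquad \pi(t)=\kappa\sum_{u=0}^Lw_u^2f_u(t).$$

The *price* of a time interval $J$ is $\pi(J)=\int_J\pi(t)\,dt$. We will show that each robot has less than $N$ to spend, while the average petal costs almost $N$.

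**Lemma 5.** *For large $L$, we have $0\le\pi(t)\le1.09$ and:*

1. *$\pi([0,\Theta])\le(1-\varepsilon)N$;*
2. *$\pi(J)\ge0.36|J|-3$ for every interval $J$;*
3. *$\pi(J)\ge1.08|J|-0.72N$ for every interval $J$.*

*Proof.* Let $\pi^*=\kappa\sum_uw_u^2$, which bounds $\pi(t)$. As $L\to\infty$, the following Riemann sums converge:

$$\kappa\sum_uw_u\to\int_0^1\frac{ds}{x+s}=1,\qquad \pi^*\to\frac{(e-1)^2}e=1.086\ldots,\qquad \kappa\sum_u(u+1)\kappa w_u^2\to\frac1e.$$

The tasks of each level take total time between $\kappa N$ and $(1+\eta)\kappa N$. Therefore $\int_0^\Theta f_u\le(x+u\kappa+\kappa-\varepsilon)N$, and

$$\pi([0,\Theta])/N\le\kappa\sum_uw_u+(\kappa-\varepsilon)\pi^*.$$

This gives part 1.

During $J$, a robot touches at most $|J|+2$ chunks, because of the empty segments next to the depot. Each chunk holds $\kappa/k$ of processing time per level. Thus $\int_Jf_u\ge(u+1)\kappa|J|-2$, which gives part 2.

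Finally,

$$\int(\pi^*-\pi(t))\,dt\le(1+\eta)N\kappa\sum_u(L-u)\kappa w_u^2.$$

The right side tends to $(1+\eta)(e-2)N<0.72N$, which gives part 3. ∎

Divide time into *ticks* of length $h=1/Z$. The next lemma bounds the progress of a robot in one tick, however it moves.

**Lemma 6.** *For each tick $J$ there is a set of at most $q$ types, called resonant, with the following property. If a chunk's type is not resonant, then any one robot starts at most a fraction $\pi(J)+2\eta h$ of the chunk's level-0 tasks during $J$.*

*Proof.* Define functions with values in $[0,1]$, independent of the type, by

$$\psi_u=\frac{\sum_{j\le u}w_j^2f_j}{\big(\sum_{j\le u}w_j\big)^2}.$$

Fix a chunk of type $\gamma$ and write $g_u=g_{u,\gamma}$. Say that the robot *earns* $g_0$ whenever it starts a level-0 task of this chunk. A level-$u$ pattern is worth $g_u$, and the whole chunk is worth $\kappa$.

For each $u$, divide time into half-open *coarse* intervals of length $Zg_u$ and *fine* intervals of length $g_u/Z$. A tick is a union of coarse intervals. A fine interval of level $u$ is a union of coarse intervals of level $u-1$.

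For $u\ge1$, let $\Delta_{u,\gamma}(t)$ be the average of $\psi_{u-1}$ over the fine level-$u$ interval containing $t$, minus its average over the coarse one. Let $\chi_u$ be the indicator of the coarse level-$u$ intervals on which $f_u$ is not almost everywhere constant. Put

$$\zeta_0=\chi_0,\qquad \zeta_u=\zeta_{u-1}+|\Delta_{u,\gamma}|+3/Z+\chi_u.$$

We claim that the earnings $s$ in a coarse level-$u$ interval $U$ satisfy

$$s\le\int_U(\psi_u+\zeta_u).\tag{1}$$

Level-0 targets are at least $g_0$ apart, so $s\le|U|$. This proves (1) if $\chi_u=1$ on $U$, and also if $u=0$ and $f_0=1$ on $U$. If $f_u=0$ on $U$, then $s=0$. It remains to treat $u\ge1$ with $f_u=1$ on $U$, which we do by induction.

The robot earns in at least $s/g_u$ level-$u$ patterns, so it traverses at least $s/g_u-1$ level-$u$ gaps. Each traversal contains at least $Z-2$ fine intervals without earnings. The fine intervals with earnings therefore have total length at most $|U|-s+3|U|/Z$.

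Let $\bar\psi$ be the average of $\psi_{u-1}$ over $U$. Applying (1) at level $u-1$ to the fine intervals with earnings gives

$$s\le\bar\psi\,(|U|-s)+\int_U\zeta_u,\qquad\text{so}\qquad s\le\frac{\bar\psi}{1+\bar\psi}|U|+\int_U\zeta_u .$$

For every real $\theta$,

$$\theta^2+(1-\theta)^2\bar\psi-\frac{\bar\psi}{1+\bar\psi}=\frac{((1+\bar\psi)\theta-\bar\psi)^2}{1+\bar\psi}\ge0 .$$

With $\theta=w_u/\sum_{j\le u}w_j$, we have $\psi_u=\theta^2+(1-\theta)^2\psi_{u-1}$ on $U$. This proves (1).

Now sum (1) for $u=L$ over the tick and divide by $\kappa$. Since $\kappa\sum_uw_u\ge\int_0^1ds/(x+s)=1$, we have $\psi_L/\kappa\le\pi$.

By the choice of $Y$, every task of level above $u$ is at least $Z^2$ times as long as a coarse level-$u$ interval. For $u<L$, such an interval has length at most $h/Z$, and $\chi_L=0$. Counting task endpoints gives $\int_J\chi_u\le6h/Z$. By the choice of $Z$, the fraction of level-0 tasks started is therefore at most

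$$\pi(J)+\eta h+E_\gamma,\qquad E_\gamma=\frac1\kappa\sum_{u=1}^L\int_J|\Delta_{u,\gamma}|.$$

Call $\gamma$ resonant if $E_\gamma>\eta h$. At any fixed level, the fine intervals of type $\gamma$ are the coarse intervals of type $\gamma+1$. The functions $\Delta_{u,1},\dots,\Delta_{u,Q}$ are therefore orthogonal martingale differences of $\psi_{u-1}$ on $J$, and $\sum_\gamma\int_J\Delta_{u,\gamma}^2\le h$. By Cauchy–Schwarz, $\sum_\gamma E_\gamma^2\le L^2h^2/\kappa^2$. Hence at most $q$ types are resonant. ∎

We next extract a plan from the solution. Its rounds are consecutive time intervals $J_t$ of length $\ell/2$ covering $[0,\Theta]$. There are at most $4\nu$ of them.

For round $t$, list the resonant types of its ticks in time order. This gives a word of length at most $qZ\ell$. Call $\sigma\in\Sigma$ *favoured* if its codeword has a common subsequence of length at least $\eta^2\ell/2$ with this word.

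Fewer than $q'$ symbols are favoured. Otherwise $q'$ of these subsequences, which pairwise share at most $\lambda\ell$ positions of the word, would together occupy at least

$$q'\eta^2\ell/2-q'^2\lambda\ell/2=2qZ\ell$$

positions.

Let $a_t(\sigma)=1$ for favoured symbols and $a_t(\sigma)=0$ for the others. Let $b_t=\pi(J_t)/\ell+9\eta$. This plan $\mathcal P$ meets the hypotheses of Lemma 4. Running the solution backwards from time $\Theta$ gives another feasible solution, and hence a second such plan $\mathcal P'$.

An *excursion* is a maximal time interval that a robot spends away from the depot. It lies in one petal. Let $\Pi_r$ be the total price of all excursions into petal $r$.

**Lemma 7.** *$\Pi_r\ge(1-37\eta)N-\ell\,\mathrm{Gain}_{\mathcal P}(S_r)-\ell\,\mathrm{Gain}_{\mathcal P'}(S_r)$.*

*Proof.* In each petal, fix a target at distance at least $N/2$ from the depot. Call the excursion that serves it the *main* excursion. It lasts at least $N$. Since $\Theta<2N$, every robot makes exactly one main excursion. Any other excursion lasts at most $\Theta-N<0.582N$. It therefore reaches depth at most $0.291N$ and returns through the end by which it entered.

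Suppose first that the main excursion of petal $r$ also returns through its entry end, after reaching depth $D$. The remaining targets are served from the other end, to a depth of at least $N-D$. Thus $D\ge0.709N$. Parts 3 and 2 of Lemma 5 give

$$\Pi_r\ge(2.16D-0.72N)+0.72(N-D)-3=1.44D-3\ge N .$$

Otherwise the main excursion goes around the petal. Reversing time preserves prices, so we may assume that it goes forwards and work with $\mathcal P$. Let $y(t)$ be its position, in coordinates where the chunks occupy $[0,N_r]$.

Call $t$ a *cut time* if $y(s)\le y(t)\le y(s')$ whenever $s\le t\le s'$ in the excursion. A *zigzag* is a maximal interval without cut times. All but finitely many points between the endpoints of a zigzag are passed at least three times. A zigzag therefore lasts at least three times its net advance.

Let $D_1,D_2\ge0$ be the smallest numbers such that the other excursions avoid $(D_1,N_r-D_2)$. Let $t_1$ be the first cut time with $y\ge D_1$, and let $t_2$ be the last with $y\le N_r-D_2$.

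If $t_1>t_2$, then the main excursion and the deepest excursions from the two ends together last at least $3N_r$. Part 2 of Lemma 5 then gives $\Pi_r\ge N$. So assume $t_1\le t_2$.

The main excursion spends at least $D_1+3(y(t_1)-D_1)$ before $t_1$, and another excursion spends at least $2D_1$. By part 2 of Lemma 5, these have total price at least $y(t_1)-6$. The other end similarly contributes at least $N_r-y(t_2)-6$. It remains to prove

$$y(t_2)-y(t_1)\le\pi([t_1,t_2])+36\eta N+2\ell+\ell\,\mathrm{Gain}_{\mathcal P}(S_r).\tag{2}$$

Call a zigzag *long* if it lasts more than $1/\eta$. On a long zigzag, define $\bar y$ by linear interpolation between its endpoints. At any other time, let $\bar y$ be the position at the latest cut time. Then $\bar y$ is nondecreasing, and $\bar y\le y\le\bar y+1/\eta$ outside long zigzags. In any round, $\bar y$ rises by at most $\ell/2+1/\eta\le\ell$.

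Fix a round $J_t\subseteq[t_1,t_2]$. Split it into parts of long zigzags and the *regular* pieces between them. There are at most $\eta\ell+5$ pieces in all. On a part $J$ of a long zigzag, $\bar y$ rises by at most $|J|/3\le\pi(J)+3$.

On a regular piece $J$, consider the chunks that lie between the positions at its first and last cut times. The robot serves all their targets during $J$. The rise of $\bar y$ exceeds their number by at most 2, plus at most $1/\eta$ if $J$ begins the round.

Call one of these chunks *lucky* if one of its level-0 tasks starts in a tick where its type is resonant. To count the unlucky chunks, ignore the level-0 targets within distance $h$ of a chunk boundary. These form a fraction $2h$ of each chunk's level-0 targets. In any tick, the robot starts the remaining tasks in at most one chunk. Summing Lemma 6 over ticks shows that $J$ has at most $\pi(J)+4\eta|J|+1$ unlucky chunks.

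Adding over the pieces, and using $\ell\ge\eta^{-2}$, the rise of $\bar y$ in the round is at most

$$\pi(J_t)+7\eta\ell+(\text{number of lucky chunks}).\tag{3}$$

The open interval swept by $\bar y$ meets at most two codewords. Suppose that one of them contains at least $\eta\ell$ lucky chunks, and take every $(1/\eta+2)$-th of these. They are more than $1/\eta$ apart, and $\bar y\le y\le\bar y+1/\eta$ when they are served. So they are served in order and in different ticks. Their types form a subsequence of the round's word of length at least $\eta^2\ell/2$, and the symbol is favoured.

Hence either the swept interval meets a favoured symbol, or (3) is at most $\pi(J_t)+9\eta\ell=\ell b_t$. In both cases, $\bar y/\ell$ satisfies the condition for a run of $\mathcal P$ in $S_r$.

There are at most $4\nu$ rounds, and the two incomplete rounds at $t_1$ and $t_2$ contribute a rise of at most $2\ell$. This proves (2). The lemma follows because $2\ell+12\le\eta N$. ∎

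By Lemmas 4 and 7, $\sum_r\Pi_r\ge k(1-39\eta)N$. The excursions of any one robot are disjoint in time, so part 1 of Lemma 5 gives $\sum_r\Pi_r\le k(1-\varepsilon)N$. This contradicts $\eta\le\varepsilon/1000$. No solution finishes by time $\Theta$, and Theorem 1 is proved. ∎

## V. Conclusions

Sharing one operator makes the TASSP NP-hard to approximate within any factor below $e/(e-1)$, even when the routing is trivial. For prescribed routes and one operator, the best polynomial-time ratio lies between $e/(e-1)$ and the factor 2 of the greedy heuristic, unless P = NP. The same barrier applies to the search for better lower bounds proposed in [1].

The result is a worst-case statement whose construction uses very large constants. It gives no bound for a fixed number of robots, for a prescribed $m\ge2$, or for Euclidean travel times. These cases, and the exact threshold for one operator, are left for future work.

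## References

[1] S. K. K. Hari, A. Nayak and S. Rathinam, "An approximation algorithm for a task allocation, sequencing and scheduling problem involving a human-robot team," *IEEE Robotics and Automation Letters*, 2020. arXiv:1907.01692.

[2] G. N. Frederickson, M. S. Hecht and C. E. Kim, "Approximation algorithms for some routing problems," *SIAM J. Computing*, 1978.

[3] Z. Xu and Q. Wen, "Approximation hardness of min-max tree covers," *Operations Research Letters*, 2010.

[4] Z. Xu, L. Xu and C.-L. Li, "Approximation results for min-max path cover problems in vehicle routing," *Naval Research Logistics*, 2010.

[5] E. D. Wikum, D. C. Llewellyn and G. L. Nemhauser, "One-machine generalized precedence constrained scheduling problems," *Operations Research Letters*, 1994.

[6] A. Munier, M. Queyranne and A. S. Schulz, "Approximation bounds for a general class of precedence constrained parallel machine scheduling problems," *IPCO*, 1998.

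[7] H. L. Bodlaender and M. van der Wegen, "Parameterized complexity of scheduling chains of jobs with delays," arXiv:2007.09023, 2020.

[8] U. Feige and C. Scheideler, "Improved bounds for acyclic job shop scheduling," *Combinatorica*, 2002.

[9] M. Mastrolilli and O. Svensson, "Hardness of approximating flow and job shop scheduling problems," *J. ACM*, 2011.

[10] R. Das and H. Sun, "Almost tight approximation hardness and online algorithms for resource scheduling," arXiv:2509.01086, 2025.

[11] T. Jiang and M. Li, "On the approximation of shortest common supersequences and longest common subsequences," *SIAM J. Computing*, 1995.

[12] L. J. Schulman and D. Zuckerman, "Asymptotically good codes correcting insertions, deletions, and transpositions," *IEEE Trans. Information Theory*, 1999.

[13] M. Axenovich, Y. Person and S. Puzynina, "A regularity lemma and twins in words," *J. Combinatorial Theory A*, 2013.

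[14] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Computing*, 1998.

## Appendix: Proof of Lemma 1

Symbols not appearing in Lemma 1 are local to this appendix. We use the hardness of Label Cover [14], [15]. For each $\rho>0$, there is a fixed label set $\Lambda$ for which the following is NP-hard. Given a bipartite graph $(V,E)$ with a nonempty set of accepted label pairs on each edge, distinguish whether some labeling satisfies every edge or every labeling satisfies at most a fraction $\rho$ of the edges.

Take $\rho<(\delta/4)(\delta^3/32)^2$. List the accepted pairs of each edge $(v,v')$ as $(b_a,b'_a)$ for $a=1,\dots,r$. Repeat pairs as needed so that $r\ge2$ is the same constant for all edges.

**Construction.** Let $p\in[2|E|/\delta,4|E|/\delta)$ be a power of two, and set

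$$c=2/\delta,\qquad F=\lceil2(c+1)p^{r+1}/\delta\rceil,\qquad M=\lceil2rFp^r/\delta^2\rceil.$$

Let $I$ consist of $M$ copies of each edge. Give the indices $i\in I$ distinct primes $z_i>r$ of polynomial size, and let $R=2r\max_iz_i$.

Call the triples $(t,v,b)\in\mathbb Z_R\times V\times\Lambda$ *coordinates*, and call $t$ the *time* of the coordinate. Assign them $2r$-wise independent uniform values in $\{0,\dots,p-1\}$. Polynomials of degree less than $2r$ over a large enough field of characteristic two provide a uniform sample space for this. Its size $n\ge p$ is polynomial and a power of two. Identify this space with $\mathbb Z_n$.

Let $\mathcal E_{t,v,b}$ be the event that the value of $(t,v,b)$ is less than $\deg v$. It has probability $\deg v/p\le\delta/2$. For a copy $i$ of the edge $(v,v')$, define

$$A_{i,j}=\bigcap_{a=1}^r\big(\mathcal E_{j+az_i,v,b_a}\cup\mathcal E_{j+az_i,v',b'_a}\big).$$

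Then $|A_{i,j}|\le\delta n$, and this definition uses $r$ distinct times.

Two sets with different indices $i\ne i'$ share at most one time. Two shared times would give $\xi z_i=\xi'z_{i'}$ for integers with $0<|\xi|,|\xi'|<r$, which is impossible for distinct primes greater than $r$.

**YES case.** Let $\sigma$ be a labeling that satisfies every edge. Put $s_i=az_i$, where $a$ indexes the pair that $\sigma$ selects on the edge of $i$. Then $A_{i,t-s_i}\subseteq\bigcup_v\mathcal E_{t,v,\sigma(v)}$. This union has probability at most $2|E|/p\le\delta$.

**NO case.** Fix $I'$ and the $j_i$, and let $\mathcal U=\bigcup_{i\in I'}A_{i,j_i}$. By Chebyshev's inequality, if pairwise independent events have probabilities summing to $s$, then none occurs with probability at most $1/s$. Call a coordinate *heavy* if it appears in the definitions of at least $F$ of the chosen sets.

Suppose first that the events of the heavy coordinates have probabilities summing to at least $c$. Select some with sum in $[c,c+1]$. There are at most $(c+1)p$ of them, and none occurs with probability at most $\delta/2$.

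For a selected coordinate $\omega$, take $F$ chosen sets that use it. From each set, pick one coordinate at each of its other $r-1$ times, and intersect their events. The resulting $F$ events use disjoint coordinates, so they are pairwise independent. Each has probability at least $p^{-r}$, and each implies $\mathcal U$ when it occurs together with $\mathcal E_\omega$. Thus $\Pr(\mathcal E_\omega\setminus\mathcal U)\le p^r/F$, and

$$1-\Pr(\mathcal U)\le\delta/2+(c+1)p^{r+1}/F\le\delta.$$

Suppose instead that the sum is less than $c$. Let $\Lambda_v$ be the set of labels $b$ for which some $(t,v,b)$ is heavy. Then

$$\sum_v\deg v\,|\Lambda_v|<cp<8|E|/\delta^2.$$

So $|\Lambda_v|+|\Lambda_{v'}|\le32/\delta^3$ on all but a fraction $\delta/4$ of the edges. It follows that at most a fraction $\delta/2$ of the edges have an accepted pair in $\Lambda_v\times\Lambda_{v'}$. Otherwise, random labels from these lists would satisfy more than a fraction $\rho$ of the edges in expectation.

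Hence at least $\delta|I|/2$ members of $I'$ have a non-heavy coordinate at each of their $r$ times. For each such member, intersect the events of $r$ such coordinates, one per time. This gives an event contained in $\mathcal U$, of probability at least $p^{-r}$.

Each of these events shares a coordinate with at most $rF$ of them, counting itself. We can therefore select at least $\delta|I|/(2rF)\ge p^r/\delta$ of them on disjoint coordinates. These are pairwise independent, so again $1-\Pr(\mathcal U)\le\delta$. ∎
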